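# Universal Algorithms for Interaction Kernel Learning: $N$ Degrees of Freedom at Resolution $N^{-2}$

Claude

*Autonomous unpublished manuscript*

## 1 The model

This note concerns the recovery of the kernel $a$ in the system

$$\dot x_i=\frac1N\sum_{j\ne i}F[a](x_j-x_i),\qquad F[a](z)=a(|z|)\frac z{|z|},\qquad i=1,\dots,N. \tag{1}$$

In *Interaction Kernel Learning in Multi-Agent Dynamical System*, cited below as [BFHM], Bongini, Fornasier, Hansen and Maggioni set out to transfer to this problem the theory of universal learning algorithms of Binev, Cohen, Dahmen, DeVore and Temlyakov. They ask whether the agents provide samples of the distribution of distances, and their Theorem 4.1 counts the $N^2$ pairs as such samples. The pairs, however, are dependent, and only $N$ sums of values of $a$ are observed. We show that $N$ and $N^2$ both have a precise role.

1.) $N$ counts degrees of freedom, and $N^2$ gives the resolution. Suppose that the initial velocities of $M$ trajectories are known, with $M$ at least polylogarithmic. A thresholding algorithm is then as accurate, up to a factor $1+\varepsilon$, as the best piecewise polynomial with $MN$ pieces and knots in a grid of $MN^2$ points. Logarithmic factors aside, neither number can be increased. No regularity of $a$ and no coercivity condition is assumed.

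2.) Linear least squares cannot achieve this. For kernels of bounded variation the optimal error is $(MN^2)^{-1/2}$ up to logarithms, as if $a$ had been read off at every pairwise distance. Every linear estimator has worst-case error at least of order $(MN)^{-1/2}$. On the torus, this gap already occurs for $M=1$.

### 1.1 Snapshots

Let $d\ge2$ and $N\ge3$. Kernels are Borel functions on $[0,R]$, extended by zero. A *snapshot* $X=(x_1,\dots,x_N)$ consists of independent points with law $\mu_0=\phi\,dx$. We observe $M$ independent copies of $(X,y_X)$, where

$$y_X=A_Xa+\eta,\qquad (A_Xf)_i=\sum_{j\ne i}F[f](x_j-x_i).$$

Thus $y_X/N$ is the vector of measured initial velocities. Given $X$, the errors $\eta_i$ are independent and centred, with conditional second moments at most $N\sigma^2$. This is the size obtained when each value of $a$ in (1) carries an independent error of variance $\sigma^2$. Exact data, as in [BFHM], correspond to $\sigma=0$. We put

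$$Q(f)=\frac1{MN^2}\sum_X|A_Xf|^2 .$$

Then $Q(b-a)/N$ is the error functional $E_N(b)$ of [BFHM], taken at time zero and averaged over the snapshots.

Throughout,

$$\ell=\lceil\log^2(MN)\rceil,\qquad L=\ell^{13},$$

and $MN$ is sufficiently large. Constants, including those implicit in $\lesssim$, may depend on $d,R,\phi$ and the other fixed parameters, but not on $M,N,\sigma$ or $a$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-c\ell}$. This property is preserved under intersections of polynomially many events, where "polynomial" refers to $MN$.

### 1.2 Properties of $\rho$

Let $\rho$ be the law of $|x_1-x_2|$. Let $\omega$ be the probability measure on $[0,R]$ proportional to $r^{d-1}dr$. We consider two settings.

**(E)** The agents lie in $\mathbb R^d$, the density $\phi$ is bounded, and $\varrho=d\rho/d\omega$ is positive on $[0,R]$.

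**(T)** The agents lie in $\mathbb R^d/\mathbb Z^d$, $R<1/2$, and $\phi$ is positive and Lipschitz.

The function $\varrho$ is a multiple of the spherical mean of the autocorrelation of $\phi\in L_2$, so it is continuous. Its positivity says that all distances up to $R$ occur. In (E) it holds whenever $\phi>0$ on a connected open set of diameter greater than $R$.

In both settings the norm $\|f\|=\|f\|_{L_2(\rho)}$ is therefore equivalent to that of $L_2(\omega)$. Since $\phi$ is bounded,

$$\sup_x\int\big|f(|y-x|)\big|\,d\mu_0(y)\lesssim\int|f|\,d\omega. \tag{2}$$

The mean field of $f$ is $Tf(x)=\int F[f](y-x)\,d\mu_0(y)$. Norms of vector fields are taken in $L_2(\mu_0)$. By (2), $\sup|Tf|\lesssim\|f\|$. Expanding the square gives

$$\mathbb E\,Q(f)=\frac{N-1}N\Big(\|f\|^2+(N-2)\|Tf\|^2\Big). \tag{3}$$

### 1.3 Partitions

Fix an integer $m\ge1$. For a partition $\Lambda$ of $[0,R]$ into intervals, $P_\Lambda$ denotes the $L_2(\rho)$-projection onto the piecewise polynomials of degree less than $m$.

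Let $\mathcal D_j$ be the partition into $2^j$ intervals of equal $\omega$-measure, called cells. Let $V_j$ be the corresponding space of piecewise polynomials, and $P_j$ the $L_2(\omega)$-projection onto it, with $P_{-1}=0$. On the right half of any interval $I$ the density of $\omega$ is comparable to $\omega(I)/|I|$. Hence polynomials $q$ of degree less than $m$ satisfy

$$\sup_I|q|^2\lesssim\frac1{\omega(I)}\int_Iq^2\,d\omega. \tag{4}$$

On fine scales the first term in (3) controls the second.

**Lemma 1.1.** *In setting (E), let $2^j\ge N\ell$ and $P_jg=0$. Then $N\|Tg\|^2\lesssim\|g\|^2$.*

*Proof.* Since $\phi\in L_2\cap L_\infty$, Plancherel's theorem bounds $\|Tg\|$ by a multiple of the supremum of the Fourier transform of $F[g]$. At a frequency of length $\lambda$, the modulus of this transform is a multiple of

$$\Big|\int g(r)\kappa(\lambda r)\,d\omega(r)\Big|,\qquad \kappa(t)=\int_{S^{d-1}}e_1\sin(te_1)\,de .$$

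The standard Bessel bounds give $|\kappa(t)|+|\kappa'(t)|\lesssim(1+t)^{-(d-1)/2}$. It suffices to show that the squared $L_2(\omega)$-distance from $\kappa(\lambda\,\cdot)$ to $V_j$ is $O(1/N)$.

For $\lambda\ge N$, the squared norm itself is $O(\lambda^{1-d})$. Let $\lambda<N$. The first cell contributes $O(2^{-j})$. On any other cell $I$ the values of $r$ are comparable, so the squared oscillation of $\kappa(\lambda\,\cdot)$ is at most a multiple of

$$\min(1,\lambda|I|)^2\,\sup_{r\in I}(1+\lambda r)^{-1}\lesssim\int_I\frac{\lambda\,dr}{1+\lambda r}.$$

The total is $O(2^{-j}\log N)=O(1/N)$. □

## 2 The main results

Let $j_1$ be the least integer with $2^{j_1}\ge MN^2/L$. Denote by $\mathcal P_k$ the family of all partitions of $[0,R]$ into at most $k$ intervals, each a union of cells of $\mathcal D_{j_1}$.

**Theorem 2.1** (Universal algorithm). *Assume (E), fix $\varepsilon>0$, and let $M\ge L$ and $N\le k\le MN/L$. The estimator $\widehat a$ of Section 2.1 depends only on the data and on $d,R,m,k$. For every kernel $a\in L_2(\rho)$ it satisfies, with high probability,*

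$$\|\widehat a-a\|\le(1+\varepsilon)\min_{\Lambda\in\mathcal P_k}\|a-P_\Lambda a\|+\sigma\sqrt{\frac{Lk}{MN}}+2^{-\ell}\|a\| . \tag{5}$$

For the remaining results we take $\sigma=0$. Let $e_n(a)$ be the infimum of $\|a-P_\Lambda a\|$ over all partitions into $n$ intervals with arbitrary endpoints.

To define Besov classes, let $0<p\le2$ and $1/p-1/2<s<m$. For an interval $I$ put

$$\nu_a(I)=\iint_{h>0,\ [r,r+mh]\subset I}|\Delta_h^ma(r)|^p\,h^{-sp-1}\,dr\,dh ,$$

where $\Delta_h^m$ is the $m$-th difference. Let $\mathcal B^s_p$ be the set of kernels with $\|a\|_{L_2(dr)}\le1$ and $\nu_a([0,R])\le1$. Finally, put

$$\alpha=s-\frac1p+\frac12,\qquad \beta=\min\Big(\alpha,\ \frac12+\frac{s-1/p}d\Big).$$

**Corollary 2.2.** *In Theorem 2.1 take $\sigma=0$ and $k=\lfloor MN/L\rfloor$. The following bounds hold with high probability.*

*i) If $|a|\le B$, then for all $1\le n\le k/2$,*

$$\|\widehat a-a\|\le(1+\varepsilon)\,e_n(a)+CB\sqrt{\frac{Ln}{MN^2}} .$$

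*ii) If $a\in\mathcal B^s_p$, then*

$$\|\widehat a-a\|\lesssim\Big(\frac L{MN}\Big)^{s}+\Big(\frac L{MN^2}\Big)^{\beta}.$$

Both bounds are optimal up to logarithms.

**Theorem 2.3** (Lower bounds). *Assume (E) or (T), and let $M\ge1$ and $\sigma=0$. For every estimator, each of the following classes contains a kernel for which, with probability at least $1/3$, the error is at least a constant times the stated quantity.*

*i) For step functions with $2n+1$ steps, bounded by $1$, where $n\le MN$: $\sqrt{n/(MN^2)}$.*

*ii) For $\mathcal B^s_p$: $(MN)^{-s}+(MN^2)^{-\beta}$.*

*iii) For $\mathcal B^s_p$, if the estimator is linear in the velocities for fixed positions: $(MN)^{-\alpha}$.*

*With $s=p=1$, parts ii) and iii) also hold for the unit ball of $W^{1,1}$.*

Our last theorem takes the place of the coercivity condition (19) of [BFHM]. It holds for all kernels simultaneously and applies to a single snapshot on the torus. Let $j_*$ be the least integer with $2^{j_*}\ge(MN)^6$, and define

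$$W(f)=\sum_{j=0}^{j_*}\sum_{I\in\mathcal D_j}\sup_I|P_jf-P_{j-1}f|+\sum_{I\in\mathcal D_{j_*}}\sup_I|f-P_{j_*}f| . \tag{6}$$

**Theorem 2.4** (Coercivity). *Fix $\delta>0$. Assume either (E) and $M\ge\ell^{10}$, or (T) and $M=1$. With probability at least $1-\delta$, all bounded kernels $f$ satisfy*

$$\|f\|\lesssim\ell^8\Big(Q(f)^{1/2}+\frac{W(f)}{\sqrt{MN^2}}\Big). \tag{7}$$

**Corollary 2.5.** *Under the assumptions of Theorem 2.4, the following hold with probability at least $1-\delta$.*

*i) If the suprema and total variations of $a$ and $b$ are at most $B$, then*

$$\|b-a\|\lesssim\ell^9\Big(Q(b-a)^{1/2}+\frac B{\sqrt{MN^2}}\Big).$$

*ii) In setting (T), let $b$ minimize the convex functional $NQ(b-a)^{1/2}+W(b)$ over $V_{j_*}$. If $a\in\mathcal B^s_p$ is continuous, with $p\le1$ and $s>1/p$, then*

$$\|b-a\|\lesssim\ell^CN^{-\min(s,2\beta)}.$$

Part i) applies to least squares under the $W^{1,p}$ constraint of [BFHM, Theorem 2.1], including the endpoint $p=1$.

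**Remark 1.** The powers of $\ell$ are not optimized. We do not prove Theorem 2.1 for $M=1$. The lower bounds concern snapshots, and observations at later times may contain more information.

### 2.1 The algorithm

Let $j_0$ be the least integer with $2^{j_0}\ge N\ell$. Since $MN$ is large, $j_0\le j_1$. Form $3\ell^2+1$ disjoint groups of $M'=\lfloor M/(3\ell^2+1)\rfloor$ snapshots.

*Histogram.* From the first group take the independent distances $|x_{2i}-x_{2i-1}|$, $i\le N/2$. Let $\widehat\rho=\widehat\varrho\,\omega$, where $\widehat\varrho$ is constant on each $I\in\mathcal D_{j_0}$ and $\widehat\rho(I)$ is the fraction of these distances lying in $I$. If some cell is empty, return zero.

*Basis.* Let $\Psi$ be a multiwavelet basis of $V_{j_1}$, orthonormal in $L_2(\widehat\rho)$. It contains $m$ polynomials on each cell of $\mathcal D_{j_0}$. For each $I\in\mathcal D_j$ with $j_0\le j<j_1$, it also contains $m$ functions in $V_{j+1}$, supported in $I$ and orthogonal to the polynomials of degree less than $m$.

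*Statistics.* For snapshots $X,X'$, a vector $z\in(\mathbb R^d)^N$ and kernels $v,\psi$, define

$$S(z,\psi)=\frac1{N(N-1)}\sum_iz_i\cdot\Big((A_X\psi)_i-\sum_{j=1}^{N-2}F[\psi](x'_j-x_i)\Big),$$

$$U(v,\psi)=\frac1{N(N-1)}\sum_{i\ne j}(v\psi)(|x_i-x_j|).$$

*Iteration.* Start from $b=0$ and perform $\ell$ rounds. In each round, repeat the following two operations $\ell$ times, each time with three unused groups.

1. Choose $v\in V_{j_0}$ minimizing $\sum_X|y_X-A_X(b+v)|^2$, where $X$ runs over the first group.
2. Match the second and third groups into $M'$ pairs $(X,X')$. For each $\psi\in\Psi$, let $Z_\psi$ be the average over these pairs of $S(y_X-A_X(b+v),\psi)+U(v,\psi)$.

To finish the round, add the median of the $\ell$ values $Z_\psi$ to the $\psi$-coefficient of $b$. Then keep only the $k'=m(2^{j_0}+kj_1)$ coefficients of largest modulus. The final $b$ is $\widehat a$.

The cost is $O(\ell MN^2)$ operations, plus $\ell^2$ linear least squares problems with $O(N\ell)$ unknowns.

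## 3 Binev et al. and later work

Binev, Cohen, Dahmen, DeVore and Temlyakov (J. Mach. Learn. Res., 2005) estimate a regression function from independent samples by thresholding on dyadic partitions. Their error balances the approximation error on $n$ cells against the square root of $n$ divided by the sample size, up to a logarithm. The algorithm is universal in that it does not know the smoothness of the target.

i) Corollary 2.2 i) has the same form, with sample size $MN^2$. For $M=1$, this is the order asserted in [BFHM, Theorem 4.1] on a fixed partition. The proof there applies Bernstein's inequality to dependent pairs, and we do not use it. The related article by the same authors (arXiv:1602.00342) proves convergence under mean-field coercivity, with a rate limited by the Wasserstein convergence of the empirical measure. Lang and Lu (arXiv:2106.05565) show that the mean-field normal operator is compact for regular densities.

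ii) Lu, Zhong, Tang and Maggioni (arXiv:1812.06003) and Lu, Maggioni and Tang (arXiv:1910.04832) obtain the regression rate $M^{-s/(2s+1)}$, up to logarithms, for Hölder kernels under coercivity. Wang, Seroussi and Lu (arXiv:2311.16852) prove the sharp rate in $M$ for noisy data. These rates show no gain from $N$, and the hypothesis spaces are fixed in advance. The term $\|f\|^2$ in (3) is the known finite-$N$ coercivity in expectation; see Li, Lu, Maggioni, Tang and Zhang (arXiv:1912.11965). Inoue and Kalise (arXiv:2611.18455) give LASSO bounds for stochastic systems under identifiability conditions on the mean-field design. Adcock and Gupta (arXiv:2604.07660) construct universal algorithms for direct point samples.

iii) Inequality (5) is instance optimality in probability, in the sense of Cohen, Dahmen and DeVore (J. Amer. Math. Soc., 2009). The iteration combines the median estimates of Charikar, Chen and Farach-Colton (2002) with the hard thresholding of Blumensath and Davies (2009). It uses fresh measurements in each round, as do Gilbert, Li, Porat and Strauss (2010). The basis follows Alpert (1993). What is specific to (1) is that the random sums are supplied by the system itself. They are dependent, and they contain a mean field that can exceed the useful fluctuation by a factor $\sqrt N$.

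iv) Lemma 4.2 below is a version of the restricted isometry estimate of Rudelson and Vershynin (2008). We prove it by Maurey's sampling argument on level sets, following Bourgain (2014) and Haviv and Regev (2016). Corollary 2.5 ii) uses weighted sparsity as in Rauhut and Ward (2016).

## 4 Analysis

### 4.1 The sampling error

The second snapshot in $S$ removes the mean field from the expectation. This gives access to integrals against $\rho$, although no individual value of the kernel is observed.

**Theorem 4.1** (Sampling error). *Assume (E). Let $\psi$ be supported in an interval $I$ with $\omega(I)\le1/N$, and suppose $\sup|\psi|^2\lesssim1/\omega(I)$. For independent snapshots $X,X'$ and a fixed kernel $f\in L_2(\rho)$, both $S=S(A_Xf+\eta,\psi)$ and $U=U(f,\psi)$ have expectation $\int f\psi\,d\rho$. Moreover,*

$$\operatorname{Var}S\lesssim\frac{\|f\|^2+N\|Tf\|^2+\sigma^2}N+\frac{\|f\psi\|^2}{N^2},\qquad \operatorname{Var}U\lesssim\frac{\|f\|^2}N+\frac{\|f\psi\|^2}{N^2}.$$

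*Proof.* **Step 1:** Put $G_{ij}=F[f](x_j-x_i)$ and $H_{ij}=F[\psi](x_j-x_i)$. Let $\bar G_i,\bar H_i$ be their conditional means given $x_i$, and $G^\circ_{ij},H^\circ_{ij}$ the centred variables. Denote the bracket in the definition of $S$ by $t_i$.

In $\mathbb E[(A_Xf)_i\cdot t_i\mid x_i]$, the $(N-1)(N-2)$ terms $\bar G_i\cdot\bar H_i$ coming from $X$ cancel those coming from $X'$. There remain $N-1$ diagonal terms, and $G_{ij}\cdot H_{ij}=(f\psi)(|x_i-x_j|)$. This gives the expectation of $S$. That of $U$ is immediate.

**Step 2:** By (2), the second moments of $G^\circ_{ij}$ and $H^\circ_{ij}$, conditionally on either argument, are $O(\|f\|^2)$ and $O(1)$. The conditional first absolute moments of $H_{ij}$ and $H^\circ_{ij}$ are $O(\omega(I)^{1/2})=O(N^{-1/2})$. Schur's test therefore gives

$$\mathbb E\,\big|\mathbb E[g(x_i)\cdot H^\circ_{ij}\mid x_j]\big|^2\lesssim\|g\|^2/N \tag{8}$$

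for every vector field $g$.

We also use the elementary variance bound for a sum of copies of a function $h$ over $q$-tuples of distinct independent points:

$$\operatorname{Var}\sum h\lesssim\sum_{\emptyset\ne B\subset\{1,\dots,q\}}N^{2q-|B|}\;\mathbb E\,\big|\mathbb E[h\mid x_B]\big|^2 . \tag{9}$$

It follows by grouping the covariances according to the points shared by two tuples.

**Step 3:** We have $t_i=\bar H_i+\sum_l\pm H^\circ_{il}$, where $l$ runs over the other points of $X$ and the $N-2$ points taken from $X'$. Hence $\sum_i(A_Xf)_i\cdot t_i$ equals

$$\sum G_{ij}\cdot\bar H_i+\sum G^\circ_{ij}\cdot H^\circ_{ij}+(N-1)\sum\pm\,\bar G_i\cdot H^\circ_{il}+\sum\pm\,G^\circ_{ij}\cdot H^\circ_{il},$$

with distinct indices in each sum. We apply (9), treating the two signs separately.

- The first two sums have variance $O(N^3\|f\|^2+N^2\|f\psi\|^2)$, by Step 2 and Cauchy–Schwarz. The same computation applies to $U$.
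- In the third sum only $B=\{i,l\}$ and $B=\{l\}$ contribute. By Step 2 and (8), its variance, including the prefactor, is $O(N^4\|Tf\|^2)$.
- In the fourth sum only $B=\{i,j,l\}$ and $B=\{j,l\}$ contribute. Each gives $O(N^3\|f\|^2)$. For the latter, use (8) with $x_j$ fixed.

The noise adds at most $N\sigma^2\sum_i\mathbb E|t_i|^2\lesssim N^3\sigma^2$. Dividing by $N^2(N-1)^2$ completes the proof. □

### 4.2 Coercivity

We use three standard inequalities. The first two are in Tropp, *An Introduction to Matrix Concentration Inequalities* (2015), Theorems 4.1.1 and 5.1.1. The third is a form of Talagrand's inequality (Invent. Math., 1996).

**(K)** For $d_1\times d_2$ matrices $B_j$ and independent random signs $\epsilon_j$,
$$\mathbb P\Big(\Big\|\sum\epsilon_jB_j\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2\sum\|B_j\|^2}\Big).$$

**(C)** For independent symmetric $n\times n$ matrices with $0\le B_j\le b\,\mathrm{Id}$ and $\sum\mathbb EB_j\ge u\,\mathrm{Id}$,
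$$\mathbb P\Big(\lambda_{\min}\Big(\sum B_j\Big)\le u/2\Big)\le ne^{-u/(8b)}.$$

**(Ta)** Let $Z=|\sum Y_j|$, where the $Y_j$ are independent centred vectors with $|Y_j|\le b$ and $\sum\mathbb E|\langle Y_j,h\rangle|^2\le v$ for all unit vectors $h$. Then
$$\mathbb P(Z\le\mathbb EZ/2)\le C\exp\Big(-\frac{c\,(\mathbb EZ)^2}{v+b\,\mathbb EZ}\Big).$$

**Lemma 4.2.** *Let $z_1,\dots,z_n$ be independent random vectors in $[-1,1]^D$, with $n$ and $D$ polynomially bounded. With high probability, for all $\gamma\in\mathbb R^D$, each of the sums $\sum_i\langle z_i,\gamma\rangle^2$ and $\sum_i\mathbb E\langle z_i,\gamma\rangle^2$ is at most $C$ times the other plus $C\ell^3|\gamma|_1^2$.*

*Proof.* Normalize $|\gamma|_1=1$. Let $\mathsf n(\theta,\gamma)$ count the indices with $|\langle z_i,\gamma\rangle|>\theta$, and let $\bar{\mathsf n}(\theta,\gamma)$ be its expectation.

For dyadic $\theta\in[n^{-1/2}/2,1]$ put $q=\lceil\ell/\theta^2\rceil$. There are at most $(2D)^q$ averages $\gamma'$ of $q$ signed coordinate vectors. By the scalar Chernoff inequality and a union bound, w.h.p. for all these $\theta$ and $\gamma'$, each of $\mathsf n(3\theta/4,\gamma')$ and $\bar{\mathsf n}(3\theta/4,\gamma')$ is at most twice the other plus $Cq\ell$.

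Given $\gamma$, draw the $q$ signed coordinate vectors independently with mean $\gamma$. For each $z\in[-1,1]^D$, Hoeffding's inequality shows that $|\langle z,\gamma-\gamma'\rangle|>\theta/4$ has probability at most $2e^{-\ell/32}$. Hence, for some $\gamma'$, both the actual and the expected number of such $z_i$ are at most one. It follows that

$$\bar{\mathsf n}(\theta,\gamma)\le2\,\mathsf n(\theta/2,\gamma)+C\ell^2/\theta^2 ,$$

and likewise with the two counts exchanged. Multiply by $\theta^2$ and sum over the $O(\ell)$ levels. Values below $n^{-1/2}$ contribute at most one. □

For the rest of this subsection we work under the assumptions of Theorem 2.4. In setting (E), the arguments apply equally to any group of at least $\ell^{10}$ snapshots, with $M$ denoting its size and $\ell,j_*$ unchanged. In setting (T), we redefine $j_0$ as the least integer with $2^{j_0}\ge N/\ell^8$.

For a set $\mathcal J$ of labels, write

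$$u^{\mathcal J}_{X,f}(x)=\sum_{j\in\mathcal J}F[f](x_j-x)=|\mathcal J|\,Tf(x)+w^{\mathcal J}_{X,f}(x),\qquad [f]^2=\|f\|^2+\frac N\ell\|Tf\|^2 .$$

**Lemma 4.3.** *For fixed $\mathcal J$, with high probability,*

$$\|w^{\mathcal J}_{X,f}\|^2\lesssim\ell\,|\mathcal J|\,\|f\|^2\qquad\text{for all $X$ and all } f\in V_{j_*}. \tag{10}$$

*If $|\mathcal J|\ge\max(2,N/2)$, then*

$$\sum_X\|u^{\mathcal J}_{X,f}\|^2\gtrsim MN[f]^2\qquad\text{for all } f\in V_{j_*}. \tag{11}$$

*The latter holds with high probability in (E), and with probability at least $1-\delta/2$ in (T).*

*Proof.* **Step 1:** By (2), the operators $B_j:f\mapsto F[f](x_j-\cdot)$ from $V_{j_*}$ to $L_2(\mu_0)$ are uniformly bounded. By symmetrization, the $L_\ell(\mathbb P)$-norm of $\|\sum_{\mathcal J}(B_j-\mathbb EB_j)\|$ is at most twice that of $\|\sum_{\mathcal J}\epsilon_jB_j\|$. Given the positions, the ranges of the $B_j$ span a space of polynomial dimension. Thus (K) bounds this norm by $C\sqrt{\ell|\mathcal J|}$, and Markov's inequality gives (10).

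**Step 2:** Assume (E). The quadratic forms $f\mapsto\|u^{\mathcal J}_{X,f}\|^2$ are independent, with common mean

$$|\mathcal J|\,\|f\|^2+|\mathcal J|(|\mathcal J|-1)\|Tf\|^2\gtrsim N[f]^2 .$$

When (10) holds for $X$, its form is at most $C\ell$ times this mean. Replace the form by zero otherwise. The forms are always polynomially bounded, so this changes the mean by a relative amount $o(1)$. After normalization by the mean, (C) gives (11).

**Step 3:** Assume (T). Put $G=F[f]$ and $s_\xi=\sum_{\mathcal J}e^{2\pi i\xi\cdot x_j}$, and let $\widehat G$ be the Fourier transform of $G$ on $\mathbb R^d$. By Parseval's identity,

$$\|u^{\mathcal J}_{X,f}\|^2\gtrsim\sum_{\xi\in\mathbb Z^d}|\widehat G(\xi)|^2|s_\xi|^2 .$$

Divide $\mathbb Z^d$ into shells $\Sigma_q=\{q\theta\le|\xi|<(q+1)\theta\}$, where $\theta>0$ is a small constant. Let $n_q$ be the size of $\Sigma_q$. For nonempty shells, let $g_q$ be the minimum of $|\widehat G|$ on $\Sigma_q$. Since $|\widehat G|$ is radial,

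$$|\widehat G(\xi)|\le g_q+\theta\sup_{B(\xi,1)}|\nabla\widehat G|\qquad(\xi\in\Sigma_q).$$

As $G$ is supported in a fixed ball, each derivative of $\widehat G$ has $L_2$-norm $O(\|f\|)$. By Sobolev's inequality, the squares of these suprema sum to $O(\|f\|^2)$.

The supremum and the variation of $G$, and hence its $H^{1/4}$-norm, are at most a polynomial multiple of $\|f\|$. Thus, for a suitable $C$, the shells with $q\le N^C$ carry at least half of $\sum_\xi|\widehat G(\xi)|^2$. For small $\theta$ we conclude that

$$\sum_{q\le N^C}n_qg_q^2\gtrsim\|f\|^2 .$$

It is therefore enough to prove

$$\sum_{\xi\in\Sigma_q}|s_\xi|^2\gtrsim Nn_q\qquad\text{for all }q\le N^C. \tag{12}$$

Indeed, (12) gives $\|u^{\mathcal J}_{X,f}\|^2\gtrsim N\|f\|^2$. Then (10) gives $N^2\|Tf\|^2\lesssim\ell\,\|u^{\mathcal J}_{X,f}\|^2$, and (11) follows.

**Step 4:** We first check that $n_q\gtrsim q$ for large $q$. Put $\lambda=q\theta$ and take any integer $\xi_1\in[\lambda(1-\theta^2/100),\lambda)$. Along the points $(\xi_1,\xi_2,0,\dots,0)$, $\xi_2=0,1,\dots$, the length first reaches $\lambda$ at some $\xi_2\le\lambda\theta/7+1$. Its increments up to that point are smaller than $\theta$. So each such $\xi_1$ gives a point of $\Sigma_q$.

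Let $Y_j$ be the projection of $(e^{2\pi i\xi\cdot x_j})_{\xi\in\Sigma_q}$ onto the orthogonal complement of its mean. These vectors are centred, and $|Y_j|^2\le n_q$. By Parseval's identity, the second moment of the unprojected vector in any unit direction is at most $\sup\phi$. The same holds for $Y_j$, and $\mathbb E|Y_j|^2\ge n_q-\sup\phi$.

For $Z=|\sum_{\mathcal J}Y_j|$ and large $q$ we thus have $\mathbb EZ^2\asymp Nn_q$ and $\mathbb EZ^4\lesssim(Nn_q)^2$. Hölder's inequality gives $\mathbb EZ\asymp\sqrt{Nn_q}$. The sum in (12) is at least $Z^2$, so by (Ta) the bound fails for a given $q$ with probability at most $C\exp(-c\min(n_q,\sqrt N))$. These probabilities sum to less than $\delta/8$ over $q_0<q\le N^C$, if $q_0$ is a large constant.

Only finitely many frequencies remain. We have $s_0=|\mathcal J|$. For the others, the Berry–Esseen theorem applied to the real part gives $\mathbb P(|s_\xi|\le c\sqrt N)\lesssim c+N^{-1/2}$. For small $c$, (12) therefore holds with probability at least $1-\delta/4$. □

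We now pass from these integrals to the observed velocities. Let $W_0(f)$ be the part of the first sum in (6) with $j>j_0$.

**Proposition 4.4.** *With high probability in (E), and with probability at least $1-3\delta/4$ in (T),*

$$[f]^2\lesssim\ell^2Q(f)+\ell^{15}\frac{W_0(f)^2}{MN^2}\qquad\text{for all }f\in V_{j_*}. \tag{13}$$

*Proof.* **Step 1:** Fix disjoint sets of labels $\mathcal I,\mathcal J$. We claim that w.h.p., for all $f\in V_{j_*}$, each of

$$\sum_X\sum_{i\in\mathcal I}|u^{\mathcal J}_{X,f}(x_i)|^2,\qquad |\mathcal I|\sum_X\|u^{\mathcal J}_{X,f}\|^2 \tag{14}$$

is at most $C$ times the other plus $C\mathcal R(f)$, where

$$\mathcal R(f)=\ell^{-3}MN^2[f]^2+\ell^{13}W_0(f)^2 .$$

Write $f=P_{j_0}f+\sum_{j>j_0}(P_j-P_{j-1})f$. On each cell $I$, expand each piece in rescaled monomials $q$, supported in $I$ and bounded by one. By (4) and Cauchy–Schwarz, the absolute values of all coefficients sum to $O(2^{j_0}\|f\|+W_0(f))$. For fixed $x$ and $q$, Bernstein's inequality and (2) give, w.h.p.,

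$$|w^{\mathcal J}_{X,q}(x)|\lesssim\sqrt{\ell N\omega(I)}+\ell . \tag{15}$$

In (E) we have $N\omega(I)\le1$, so also $|u^{\mathcal J}_{X,q}(x)|\lesssim\ell$. We use the fields $u^{\mathcal J}_{X,q}/(C\ell)$ as a dictionary. The coefficient vector $\gamma$ of $u^{\mathcal J}_{X,f}$ does not depend on $X$, and $|\gamma|_1\lesssim\ell^2N\|f\|+\ell W_0(f)$.

In (T) we have $N\omega(I)\le\ell^8$. We use the fields $w^{\mathcal J}_{X,q}/(C\ell^5)$, together with the sines and cosines of frequency at most $N^2$. Since $\phi$ is Lipschitz, Cauchy–Schwarz gives

$$\sum_{|\xi|\le K}|\widehat{Tf}(\xi)|\lesssim K^{d/2}\|Tf\|,\qquad \sum_{|\xi|>K}|\widehat{Tf}(\xi)|\lesssim K^{-1}\|f\| .$$

With $K=N^2$, the omitted frequencies change $u^{\mathcal J}_{X,f}$ uniformly by $O(\|f\|/N)$, which is negligible. With $K=N^{1/(2d)}$, the trigonometric coefficients have absolute sum $O(N^{1-c}[f])$.

In both settings, therefore,

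$$|\gamma|_1\lesssim\ell^{-3}\sqrt M\,N\,[f]+\ell^5W_0(f).$$

Now condition on the points with labels in $\mathcal J$. By Fubini's theorem and Markov's inequality, w.h.p. the set of $x$ where some bound (15) fails has $\mu_0$-measure at most $e^{-c\ell}$. Set the dictionary to zero there. W.h.p. no point with a label in $\mathcal I$ lies in this set. The integrals in (14) change by at most a polynomial multiple of $e^{-c\ell}\|f\|^2$. Lemma 4.2, applied to each of the $d$ components, proves the claim.

**Step 2:** Let $\mathcal I$ consist of the first $n=\lceil N/\ell^2\rceil$ labels, and $\mathcal J$ of the others. For $i\in\mathcal I$,

$$(A_Xf)_i=u^{\mathcal J}_{X,f}(x_i)+h_{X,i},\qquad h_{X,i}=\sum_{j\in\mathcal I\setminus\{i\}}F[f](x_j-x_i).$$

If $n=1$, then $h=0$. Otherwise $n\le2N/\ell^2$. For a uniformly random subset $\mathcal J'\subset\mathcal I$,

$$h_{X,i}=4\,\mathbb E_{\mathcal J'}\big[\mathbf 1_{i\notin\mathcal J'}\,u^{\mathcal J'}_{X,f}(x_i)\big].$$

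Apply Jensen's inequality, then Step 1 to the sets $\mathcal I\setminus\mathcal J'$ and $\mathcal J'$, and then (10). This gives

$$\sum_X\sum_{i\in\mathcal I}|h_{X,i}|^2\lesssim Mn\big(n^2\|Tf\|^2+\ell n\|f\|^2\big)+\mathcal R(f)\lesssim\frac{MnN}\ell[f]^2+\mathcal R(f).$$

No union bound over $\mathcal J'$ is needed. By Markov's inequality, w.h.p. the proportion of subsets for which these estimates fail is at most $e^{-c\ell}$. Each such subset contributes at most a polynomial multiple of $\|f\|^2$.

**Step 3:** Combining (11) with Steps 1 and 2, we find

$$MnN[f]^2\lesssim MN^2Q(f)+\frac{MnN}\ell[f]^2+\ell^{-3}MN^2[f]^2+\ell^{13}W_0(f)^2 .$$

Since $n\ge N/\ell^2$, the two middle terms can be absorbed on the left. This is (13). □

*Proof of Theorem 2.4.* Two different pairs of agents have their distances in the same cell of $\mathcal D_{j_*}$ with probability $O(2^{-j_*})$. To see this, apply (2) to an agent belonging to only one of the pairs. With probability $1-O((MN)^{-2})$, each cell therefore contains the distance of at most one pair.

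Let $W_*(f)$ be the second sum in (6). On this event,

$$Q(f-P_{j_*}f)+\|f-P_{j_*}f\|^2\lesssim\frac{W_*(f)^2}{MN^2}. \tag{16}$$

Apply Proposition 4.4 to $P_{j_*}f$ and use the triangle inequality. □

### 4.3 Convergence of the algorithm

*Proof of Theorem 2.1.* **Step 1:** We have $M'\gtrsim M/\ell^2$ and $M'\ge\ell^{10}$. Each histogram cell has expected count $\gtrsim M'/\ell$. By the scalar Chernoff inequality and the uniform continuity of $\varrho$, w.h.p.

$$\sup|\varrho/\widehat\varrho-1|=o(1). \tag{17}$$

We condition on a histogram satisfying (17). By (4), every $\psi\in\Psi$ then meets the assumptions of Theorem 4.1.

**Step 2:** Consider one round and condition on the previous ones, so that $f=a-b$ is fixed. Put $v_0=P_{j_0}f$, $g=f-v_0$ and $\tau^2=\|f\|^2+\sigma^2$.

In one repetition, the vector $(A_X(v-v_0))_X$ is an orthogonal projection of $(A_Xg+\eta)_X$. Form $Q$ with the group used to compute $v$. By (3) and Lemma 1.1, $\mathbb EQ(v-v_0)\lesssim\tau^2$. Also $W_0(v-v_0)=0$. Markov's inequality and Proposition 4.4 thus give $[v-v_0]^2\lesssim\ell^2\tau^2$ with probability at least $0.95$. On this event, Lemma 1.1 and (4) yield

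$$\|v\|^2+\|f-v\|^2+N\|T(f-v)\|^2\lesssim\ell^3\tau^2,\qquad \sup|v|^2\lesssim N\ell^3\tau^2 . \tag{18}$$

By Theorem 4.1, the conditional expectation of $Z_\psi$ given $v$ is $\int f\psi\,d\rho$, whatever $v$ is. Under (18), its conditional variance is at most a multiple of

$$\epsilon_\psi^2=\frac{\ell^5\tau^2}{MN}+\frac{\ell^2\|f\psi\|^2}{MN^2}.$$

Hence $|Z_\psi-\int f\psi\,d\rho|\le C\epsilon_\psi$ with probability at least $0.9$. The repetitions are independent. By Hoeffding's inequality, w.h.p. the medians satisfy this bound for all $\psi$ simultaneously.

**Step 3:** Summing (4) over the levels gives $\sum_\psi\psi^2\lesssim2^{j_1}\lesssim MN^2/L$. Moreover, $k'\lesssim\ell k$. For every $\Gamma\subset\Psi$ with $|\Gamma|\le k'$ we obtain

$$\sum_{\psi\in\Gamma}\epsilon_\psi^2\lesssim\frac{\ell^6k}{MN}\,\tau^2+\frac{\ell^2}L\|f\|^2 . \tag{19}$$

The first term is what limits the number of pieces to $MN/L$. The second is what limits the grid to $MN^2/L$ cells.

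Let $\gamma$ be the vector of $L_2(\widehat\rho)$-coefficients of $a$, and $z$ the vector computed just before truncation. Their difference consists of the errors of the medians and the coefficients of $(\varrho/\widehat\varrho-1)f$. By (17), (19) and Bessel's inequality,

$$\Delta:=\max_{|\Gamma|\le k'}|(z-\gamma)_\Gamma|\le o(1)\Big(\|f\|+\sigma\sqrt{\frac{Lk}{MN}}\Big), \tag{20}$$

uniformly in $f,\sigma$ and $k$.

**Step 4:** Let $\Gamma$ and $\Gamma^*$ index the $k'$ largest entries in modulus of $z$ and $\gamma$, respectively. From $|z_{\Gamma^*\setminus\Gamma}|\le|z_{\Gamma\setminus\Gamma^*}|$ we get $|\gamma_{\Gamma^*\setminus\Gamma}|\le|\gamma_{\Gamma\setminus\Gamma^*}|+2\Delta$. By orthogonality, the new iterate $b^+$ satisfies

$$\|a-b^+\|_{L_2(\widehat\rho)}\le\Big\|a-\sum_{\psi\in\Gamma^*}\gamma_\psi\psi\Big\|_{L_2(\widehat\rho)}+3\Delta .$$

For $\Lambda\in\mathcal P_k$, the function $P_\Lambda a$ belongs to $V_{j_1}$. Its multiwavelet coefficients vanish unless the corresponding cell has a knot of $\Lambda$ in its interior. It therefore has at most $k'$ nonzero coefficients. The first term on the right is the best $k'$-term error, so (17) and (20) give

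$$\|a-b^+\|\le(1+o(1))\min_{\Lambda\in\mathcal P_k}\|a-P_\Lambda a\|+o(1)\Big(\|a-b\|+\sigma\sqrt{\frac{Lk}{MN}}\Big).$$

W.h.p. this holds in all $\ell$ rounds. Iterating from $b=0$ proves (5). □

### 4.4 Rates

The set function $\nu_a$ is superadditive on non-overlapping intervals. We use the following local form of the Besov embedding theorem (DeVore and Popov, Trans. Amer. Math. Soc., 1988; see also DeVore, Acta Numerica, 1998). If $u\in\{2,\infty\}$ and $s-1/p+1/u>0$, then

$$\inf_{\deg q<m}\|a-q\|_{L_u(I,dr)}\lesssim|I|^{s-1/p+1/u}\,\nu_a(I)^{1/p}. \tag{21}$$

*Proof of Corollary 2.2.* i) Given a partition with $n$ intervals, make each cell of $\mathcal D_{j_1}$ containing a knot into a separate interval. Together with the remaining gaps, these cells form a partition in $\mathcal P_k$. They contribute $O(B^2n2^{-j_1})$ to the squared approximation error. Each gap lies inside one of the original intervals. Now apply (5).

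ii) Merge the cells of $\mathcal D_{j_1}$ from left to right for as long as the current interval satisfies $\nu_a(I)+|I|/R\le8/k$. A single cell is always accepted. The union of two consecutive intervals violates this bound, so superadditivity shows that there are at most $k$ intervals.

By (21), each interval obeying the bound contributes $O(k^{-2s-1})$ to the squared error. Every other interval is a single cell. On it, the Lebesgue density of $\rho$ is $O(2^{-j_1}/|I|)$, and $2^{-j_1}\lesssim|I|\lesssim2^{-j_1/d}$. Since $p\le2$, these cells contribute at most a multiple of

$$\sum_I2^{-j_1}|I|^{2\alpha-1}\nu_a(I)^{2/p}\lesssim2^{-2\beta j_1}.$$

Again (5) gives the claim. □

*Proof of Corollary 2.5.* i) By (4), the projections $P_j$ are uniformly bounded in the supremum norm on each cell. They also reproduce constants. Thus each level of (6), as well as $W_*$, contributes $O(B)$ to $W(b-a)$. Apply (7).

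ii) **Step 1:** Let $\Gamma$ be a set of cells of levels at most $j_*$ with

$$\sum_{I\in\Gamma}\omega(I)^{-1}\le N^2/\ell^{17}. \tag{22}$$

Split $W=W_\Gamma+W_{\Gamma^c}$, including $W_*$ in the second part. Put $f=b-P_{j_*}a$. Comparing $b$ with the competitor $P_{j_*}a$, and using the triangle inequality and (16), we obtain

$$NQ(f)^{1/2}+W(f)\le2W_\Gamma(f)+CW_{\Gamma^c}(a).$$

By (4), (22) and the orthogonality of the levels, $W_\Gamma(f)\lesssim N\ell^{-17/2}\|f\|$. This term can be absorbed in (7). Using (16) once more gives

$$\|b-a\|\lesssim\ell^8\,W_{\Gamma^c}(a)/N .$$

**Step 2:** Put $t=s-1/p$ and $n=N/\ell^9$. At each level with $2^j\le n^2$, let $k_j=\lfloor n^22^{-j}\rfloor$. Include in $\Gamma$ the first $k_j$ cells, and the $k_j$ cells whose parents $I'$ have the largest values $\nu_a(I')$. Levels with $2^j\le n$ are included entirely. Then (22) holds.

By (21), the term of $W(a)$ belonging to a cell is $O(|I'|^t\nu_a(I')^{1/p})$. For $n<2^j\le n^2$, the omitted cells satisfy $|I'|\lesssim2^{-j/d}k_j^{1/d-1}$ and $\nu_a(I')\lesssim1/k_j$. Their total contribution is at most a multiple of

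$$\big(2^{-j/d}k_j^{1/d-1}\big)^t\,k_j^{1-1/p}\lesssim n^{1-s}+n^{-2t/d}.$$

Indeed, for fixed $n$ the left side is comparable to a constant times a power of $2^j$, so it suffices to check the two ends of the range. Higher levels and $W_*(a)$ contribute $O(n^{-2t/d})$ in total. Since $2\beta=1+2t/d$, the claim follows. □

### 4.5 Lower bounds

*Proof of Theorem 2.3.* **Step 1:** An interval of $\rho$-measure at most $1/(10MN^2)$ contains no observed distance with probability at least $0.9$. Take $n$ disjoint intervals of this measure, and let $a$ equal independent random signs on them and zero elsewhere.

By Markov's inequality, at least half of the intervals are unobserved with probability at least $0.8$. Given the data, their signs remain independent and uniform. With conditional probability at least $1/2$, the mean of the estimator fails to have the correct sign on at least half of them. Each such interval contributes at least its $\rho$-measure to the squared error. Averaging over the signs proves i).

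**Step 2:** Fix a nonzero smooth function compactly supported in $(0,1)$. Let $\chi_I$ be its affine copy on $I$, multiplied by $c|I|^{s-1/p}$. For small $c$ and disjoint intervals of equal length,

$$\sum_I\gamma_I\chi_I\in\mathcal B^s_p\qquad\text{whenever}\quad\sum_I|\gamma_I|^p\le1. \tag{23}$$

To check this, split the integral defining $\nu$ at $h=|I|$. Bound the differences by $m$-th derivatives for smaller $h$, and by the triangle inequality for larger $h$. For $s=p=1$, these sums also lie in the unit ball of $W^{1,1}$.

For $I\subset[R/2,R]$, and also for intervals with left endpoint zero, we have $\|\chi_I\|^2\asymp\rho(I)|I|^{2\alpha-1}$. Choose $\rho(I)=1/(10MN^2)$. In one of these two positions, $\|\chi_I\|\gtrsim(MN^2)^{-\beta}$. With probability at least $0.9$, the kernels $\pm\chi_I$ produce the same data. This proves the second term of ii).

**Step 3:** Divide $[R/2,R]$ into $n=3dMN$ equal intervals. The functions $\chi_I$ are orthogonal and have norms comparable to $n^{-\alpha}$. Let

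$$a=\tfrac12\,n^{-1/p}\sum_Ig_I\chi_I ,$$

where $g$ is a standard Gaussian vector. By (23), $a\in\mathcal B^s_p$ with probability tending to one.

Given the positions, the data consist of at most $n/3$ linear functionals of $g$. Conditionally on them, $g$ is a fixed vector plus a standard Gaussian vector in a subspace of dimension at least $2n/3$. Its distance from any estimate exceeds $\sqrt n/2$ with probability tending to one. The error is then at least a multiple of $n^{-1/p-\alpha+1/2}=n^{-s}$. Averaging over $g$ completes ii).

**Step 4:** For fixed positions, a linear estimator takes its values in a subspace of dimension at most $n/3$. The squared norms of the projections of the $\chi_I/\|\chi_I\|$ onto this subspace sum to at most $n/3$. Hence at most $4n/9$ of these unit vectors lie within distance $1/2$ of it. Averaging over $I$, we find a kernel $\chi_I$ for which the error is at least $\|\chi_I\|/2\gtrsim n^{-\alpha}$ with probability at least $5/9$. This proves iii). □
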